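\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\LKJ}{\mathrm{LKJ}}
\newcommand{\Cor}{\mathcal{C}}

\title{Parameter Priors with Independent Cholesky Rows and a Characterization of the LKJ Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine all random covariance matrices whose Cholesky factor has independent rows in every ordering of the variables. For columns, and for the rows of the inverse factor, the corresponding question leads to the Geiger--Heckerman characterization of the Wishart distribution. For rows the answer is different. The variances are independent with arbitrary laws, and the correlation matrix is independent of them and, apart from an explicit list of degenerate cases, has a Lewandowski--Kurowicka--Joe (LKJ) distribution. No density is assumed. Among nondegenerate laws in any dimension $n\ge3$, three orderings already force this conclusion, and two never do. We also find exactly which collections of partial correlation parameterizations force an LKJ density when the coordinates of each are independent. Two D-vines do so if and only if their orderings differ by a simple permutation. As an application we characterize a system of priors for directed acyclic graphical models that respects independence equivalence and leaves the prior of each marginal distribution free.
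\end{abstract}

\section{Introduction}

A complete Gaussian Directed Acyclic Graphical (DAG) model is an ordering of variables $X_1,\ldots,X_n$ together with a regression of each variable on its predecessors. Let $\mu$ be the mean vector, and write the covariance matrix in the chosen ordering as $\Sigma=CC'$, where $C$ is lower triangular with positive diagonal. With $Z$ standard normal, the model can be written in two ways:
\[
C^{-1}(X-\mu)=Z \qquad\mbox{or}\qquad X=\mu+CZ .
\]
In the first form, each variable is regressed on its predecessors, and its coefficients and residual variance are given by a row of $C^{-1}$. In the second form, it is regressed on its orthonormalized predecessors, and these parameters are given by a row of $C$.

Geiger and Heckerman (2002) studied priors under which the parameters of the $n$ regressions of the first form are independent in every ordering. For $n\ge3$ they found that the only such density for $(\mu,\Sigma^{-1})$ is the normal-Wishart. Their Wishart theorem, applied to $\Sigma$ itself, also says that the only densities giving $C$ independent {\em columns} in every ordering are Wishart. They noted that the outcome may be too restrictive. For instance, a single shape parameter governs the uncertainty about all $n$ variances.

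We ask the same question of the second form: which priors give $C$ independent {\em rows} in every ordering?

Let $R=(r_{ij})$ be the correlation matrix of $\Sigma=(\sigma_{ij})$, and let $\Cor_n$ be the set of positive-definite $n\times n$ correlation matrices. For $\nu>n-1$, the distribution $\LKJ(\nu)$ has density proportional to
\[
|R|^{(\nu-n-1)/2},\qquad R\in\Cor_n ,
\]
with respect to the off-diagonal entries (Joe, 2006; Lewandowski, Kurowicka, and Joe, 2009). Its customary parameter is $\eta=(\nu-n+1)/2$. Combined with independent priors for the variances, as in the separation strategy of Barnard, McCulloch, and Meng (2000), it is a standard covariance prior in Bayesian software. We show that this prior is essentially the only answer to our question.

Section~2 constructs priors for all DAG models from the second form of the regressions. Section~3 proves the characterization and reduces the $n!$ orderings to three. Section~4 treats the stronger requirement that the parameters of individual arcs be independent. The main findings can be summarized as follows. Call $R$ {\em nondegenerate} if no nonzero polynomial in its off-diagonal entries vanishes almost surely. Every law with a density is nondegenerate, and so are many singular and discrete laws.

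\medskip\noindent{\bf Theorem} {\em Let $\Sigma$ be a random $n\times n$ positive-definite matrix, $n\ge3$, none of whose correlations $r_{ij}$, $i\ne j$, is almost surely constant. The rows of its Cholesky factor are independent in every ordering if and only if $\sigma_{11},\ldots,\sigma_{nn},R$ are independent and $R$ has an LKJ distribution. If $R$ is nondegenerate, it suffices that the rows be independent in the orderings
\begin{equation}\label{eq:three}
(1,\ldots,n-1,n),\qquad (n-1,\ldots,1,n),\qquad (n,1,\ldots,n-1).
\end{equation}
No two orderings suffice.}
\medskip

This statement follows from Theorems~\ref{thm:all} and~\ref{thm:three}. The former also lists every solution with constant correlations.

The direct half is known. Independence of the rows under LKJ underlies the onion method of Ghosh and Henderson (2003) and Lewandowski et al.\ (2009). Wang, Wu, and Chu (2018) and Hansen (2026) relate LKJ to the Wishart distribution and its Bartlett decomposition. Independence of the partial correlations along a vine (Bedford and Cooke, 2002) is due to Joe (2006) and Lewandowski et al.\ (2009). We know of no earlier converse to either property. The nearest converses concern other distributions. Massam and Weso{\l}owski (2006) characterized the Wishart distribution by three pairs of block partitionings, under a smoothness assumption on the density that Ko{\l}odziejek (2017) reduced to continuity. Geiger and Heckerman (1997) characterized the Dirichlet distribution by parameter independence in two orderings.

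\section{Priors for Regressions on Orthonormalized Parents}

We regard $R$ as the Gram matrix of unit vectors $x_1,\ldots,x_n$. A {\em list} is a sequence $P$ of distinct indices, and $\#P$ is its length. Let $L_P$ be the Cholesky factor of $R_{PP}$, taken in the order of $P$. For $j\notin P$ put
\[
w_{j|P}=L_P^{-1}R_{Pj}.
\]
This vector lies in the open unit ball. It holds the inner products of $x_j$ with the Gram--Schmidt frame of $(x_i)_{i\in P}$. Writing $\rho_{ij|P}$ for a partial correlation, we have
\begin{equation}\label{eq:extend}
w_{j|(P,i)}=\Bigl(w_{j|P},\ \sqrt{1-\|w_{j|P}\|^2}\;\rho_{ij|P}\Bigr).
\end{equation}
If $Q$ is a rearrangement of $P$, the two frames span the same space, so
\begin{equation}\label{eq:rotate}
w_{j|Q}=O(R_{PP})\,w_{j|P}
\end{equation}
for an orthogonal matrix $O(R_{PP})$ that depends only on $R_{PP}$ and the two lists.

A {\em listed DAG} is a DAG in which the parents of each node $j$ are arranged in a list $P_j$. Any vectors $w_j$ in the open unit balls of dimensions $\#P_j$ define standardized Gaussian variables recursively by
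\[
Y_j=w_j'L_{P_j}^{-1}Y_{P_j}+\sqrt{1-\|w_j\|^2}\;Z_j .
\]
Each correlation matrix of the Gaussian DAG model arises exactly once, with $w_j=w_{j|P_j}$. The parameter of node $j$ is
\[
\theta_j=(\phi_j,w_j),
\]
where $\phi_j$ describes the marginal distribution of $X_j$. We write $\phi=(\phi_1,\ldots,\phi_n)$. In the Gaussian model $\phi_j=(\mu_j,\sigma_{jj})$. Our proofs allow $\phi_j$ to take values in any standard Borel space, so they also cover Gaussian copula models, in which $\phi_j$ is a distribution function.

For a complete listed DAG, the relation $R_{P_jj}=L_{P_j}w_j$ gives
\begin{equation}\label{eq:jac}
|R|=\prod_j\bigl(1-\|w_j\|^2\bigr),\qquad dR=\prod_j|R_{P_jP_j}|^{1/2}\,dw_j .
\end{equation}
For $\nu>p$, let $\Pe_p(\nu)$ be the Pearson type II law on the unit ball of $\mathbb R^p$, with density proportional to $(1-\|w\|^2)^{(\nu-p-2)/2}$. We call a law on $\mathbb R^p$, $p\ge2$, {\em spherical} if it is invariant under $SO(p)$. Three standard facts will be used.

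\begin{itemize}
\item[(F1)] In any complete listed DAG, $R\sim\LKJ(\nu)$ if and only if the $w_j$ are independent with laws $\Pe_{\#P_j}(\nu)$.
\item[(F2)] The vector $(w,\sqrt{1-\|w\|^2}\,\rho)$ has law $\Pe_{p+1}(\nu)$ if and only if $w\sim\Pe_p(\nu)$ and $\rho\sim\Pe_1(\nu-p)$ are independent.
\item[(F3)] If $w$ is spherical in the open unit ball of $\mathbb R^p$ and its first coordinate has law $\Pe_1(\nu)$, then $\nu>p$ and $w\sim\Pe_p(\nu)$.
\end{itemize}
The first two are changes of variables, the first by Equation~\ref{eq:jac}. For the third, $p/\nu=\E\|w\|^2<1$, and a spherical law is determined by one coordinate.

We now impose on the parameters $\theta_j$ the counterparts of three assumptions of Geiger and Heckerman (2002).

\begin{assumption}[Equivalence of complete models]\label{ass:eq}
All complete listed DAGs induce the same law of $(\phi,R)$.
\end{assumption}

\begin{assumption}[Prior modularity]\label{ass:mod}
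The law of $\theta_j$ depends on the listed DAG only through $P_j$.
\end{assumption}

\begin{assumption}[Global independence]\label{ass:ind}
In each listed DAG, $\theta_1,\ldots,\theta_n$ are independent.
\end{assumption}

Fix $\nu>n-1$ and arbitrary laws for $\phi_1,\ldots,\phi_n$. For a listed DAG $m$, take all the $\phi_j$ and $w_j$ independent, with $w_j\sim\Pe_{\#P_j}(\nu)$. Let $\pi_m$ be the resulting law of $(\phi,R)$.

\begin{theorem}\label{thm:dag}
The priors $\pi_m$ satisfy Assumptions~\ref{ass:eq} through~\ref{ass:ind}. They do not depend on how parents are listed. DAGs that encode the same conditional independences have the same $\pi_m$, and hence the same marginal likelihood. Conversely, if $n\ge3$, every system of priors that satisfies the three assumptions, and under whose complete models no correlation is almost surely constant, is of this form.
\end{theorem}

\pf Assumption~\ref{ass:eq} follows from (F1), and the other two hold by construction. Given the correlations of the nodes preceding $j$ in a topological order, relisting $P_j$ multiplies $w_j$ by a fixed orthogonal matrix. This preserves its conditional law, so the listing is immaterial.

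By Chickering (1995), equivalent DAGs are connected by a sequence of reversals of covered arcs. An arc $i\to j$ is covered if $i$ has some parent set $P$ and $j$ has parent set $P\cup\{i\}$. Choose a topological order in which $j$ immediately follows $i$. Exchanging the two gives a topological order after the reversal. Condition on the correlations of the earlier nodes. By Equation~\ref{eq:extend} and (F2), under both DAGs the quantities $w_{i|P}$, $w_{j|P}$, $\rho_{ij|P}$ are independent with laws $\Pe_p(\nu)$, $\Pe_p(\nu)$, $\Pe_1(\nu-p)$, where $p=\#P$. They determine the new correlations by the same rule, because under both DAGs $(Y_i,Y_j)$ is independent of the other earlier variables given $Y_P$. All later nodes are generated identically. Thus $\pi_m$ is unchanged.

For the converse, Theorem~\ref{thm:all} below shows that under the complete models $\phi_1,\ldots,\phi_n,R$ are independent and $R\sim\LKJ(\nu)$. Every list $P_j$ occurs in some complete listed DAG. Hence (F1) and Assumption~\ref{ass:mod} determine the law of each $\theta_j$, and Assumption~\ref{ass:ind} determines their joint law. \qed

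Andrews and Kummerfeld (2024) use the same vectors $w_j$, with Pearson type II laws, to simulate DAG models. Their exponent is set by the position of a node rather than by its number of parents. As a result the equivalent chains $1\to2\to3$ and $3\to2\to1$ receive different laws in their scheme.

\section{Characterization of the LKJ Distribution}

Given an ordering, let $P_j$ be the predecessors of $j$, listed in that order. We say that {\em row independence} holds for the ordering if the $\theta_j=(\phi_j,w_{j|P_j})$ are mutually independent. The row of $C$ belonging to $j$ is
\[
\sqrt{\sigma_{jj}}\,\Bigl(w_{j|P_j}',\ \sqrt{1-\|w_{j|P_j}\|^2},\ 0,\ldots,0\Bigr).
\]
For $\phi_j=\sigma_{jj}$, row independence is therefore exactly independence of the rows of $C$. When we speak of row independence of $R$ alone, the $\phi_j$ are omitted. By Equation~\ref{eq:extend}, row independence passes from an ordering to every list $(P,j)$ in which $P$ is an initial segment of the ordering and $j\notin P$.

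The proof has three parts. Reordering the predecessors of a variable shows that its row is invariant under certain rotations. A moment recursion then identifies the law of that row. Finally, moving the variable to the front transfers this law to all other rows.

\begin{lemma}\label{lem:rot}
Let $Q$ be a rearrangement of $P$, and let $O$ be as in Equation~\ref{eq:rotate}. Suppose that each of $(\phi_j,w_{j|P})$ and $(\phi_j,w_{j|Q})$ is independent of $R_{PP}$.
\begin{itemize}
\item[(a)] For every $A$ in the support of $R_{PP}$, the pair $(\phi_j,O(A)w_{j|P})$ has the law of $(\phi_j,w_{j|Q})$. In particular, the law of $w_{j|P}$ is invariant under $O(B)^{-1}O(A)$ for all $A,B$ in the support.
\item[(b)] If $Q$ is the reverse of $P$, $p=\#P\ge2$, and $R_{PP}$ is nondegenerate, then the conditional law of $w_{j|P}$ given $\phi_j$ is almost surely spherical.
\end{itemize}
\end{lemma}

\pf Supports are taken within $\Cor_p$. Let $h$ be bounded and measurable, let $g$ be a polynomial, and put
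\[
F(o)=\E[h(\phi_j)g(o\,w_{j|P})]-\E[h(\phi_j)g(w_{j|Q})].
\]
This is a polynomial in the entries of the matrix $o$. Conditioning on $R_{PP}$ shows that $G(A)=F(O(A))$ vanishes almost surely, and by continuity it vanishes on the support. The vectors are bounded, so these test functions determine the laws. This proves (a).

For (b), note that $G$ is analytic on the connected set $\Cor_p$. It is built from the entries of $A$ by field operations and square roots, so it satisfies a nontrivial relation $\sum_k a_k(A)G(A)^k=0$ with polynomial coefficients. If $G$ were not identically zero, we could cancel powers of $G$ and assume $a_0\ne0$. But $a_0$ vanishes wherever $G$ does, contradicting nondegeneracy. Hence $F$ vanishes on the whole image of $O$.

Write $A=LL'=UU'$, with $L$ lower and $U$ upper triangular, both with positive diagonal. Then $O(A)=JU^{-1}L$, where $J$ reverses the coordinates. For strictly lower triangular $N$,
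\[
\frac{d}{d\epsilon}\,O\bigl(I+\epsilon(N+N')\bigr)\Big|_{\epsilon=0}=J(N-N').
\]
So the image of $O$ contains an open subset of the connected manifold $J\cdot SO(p)$, and $F$ vanishes on all of that manifold. The law of $(\phi_j,o\,w_{j|P})$ is thus the same for all $o\in SO(p)$. Applying this to a countable dense set of rotations gives (b). \qed

When $P=(1,2)$, $Q=(2,1)$, and $r_{12}=\cos c$ with $0<c<\pi$, we have
\begin{equation}\label{eq:two}
O=\begin{pmatrix}\cos c&\sin c\\ \sin c&-\cos c\end{pmatrix}.
\end{equation}
Two angles $c_1,c_2$ in the support therefore yield invariance under the rotation through $c_1-c_2$.

The next lemma is related to the characterization of the Dirichlet distribution by neutrality (Darroch and Ratcliff, 1971). Its proof tilts the law by powers of a quantity that factorizes in both parameterizations, a device also used by Letac and Weso{\l}owski (2000).

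\begin{lemma}\label{lem:beta}
Let $R\in\Cor_3$ satisfy row independence for $(1,2,3)$ and $(3,1,2)$. Suppose that $w=w_{3|(1,2)}$ is not almost surely zero, and that its law is invariant under a rotation whose angle is not a multiple of $\pi/2$. Then $r_{13}^2\sim\mathrm{Beta}(\frac12,\frac{\nu-1}2)$ for some $\nu>2$.
\end{lemma}

\pf Let $u=r_{13}$, the first coordinate of $w$, and put $M(k)=\E(1-u^2)^k$. For integers $s\ge0$, let $\E_s$ denote expectation after weighting the law by $|R|^s$ and normalizing. We have
\[
|R|=(1-r_{12}^2)(1-\|w\|^2)=(1-u^2)(1-\|w_{2|(3,1)}\|^2).
\]
By the first factorization and the independence of $w$ and $r_{12}$, the law of $w$ under $\E_s$ is its original law weighted by $(1-\|w\|^2)^s$. By the second, $\E_s(1-u^2)^k=M(s+k)/M(s)$.

The weighted law of $w$ has the same rotational invariance. Viewing $w$ as a complex number $z$, we get $\E_sz^2=\E_sz^3\bar z=\E_sz^4=0$. Since $u=(z+\bar z)/2$, it follows that
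\begin{equation}\label{eq:moments}
q_s:=\E_su^2=\tfrac12\E_s\|w\|^2>0,\qquad \E_su^4=\tfrac38\E_s\|w\|^4 .
\end{equation}
The two descriptions of the weighting also give
\[
\E_s(1-u^2)^2=(1-q_s)(1-q_{s+1}),\qquad
\E_s(1-\|w\|^2)^2=(1-2q_s)(1-2q_{s+1}).
\]
Solve these for the fourth moments and substitute into Equation~\ref{eq:moments}:
\[
q_s-q_{s+1}+q_sq_{s+1}=\tfrac38\,(2q_s-2q_{s+1}+4q_sq_{s+1}).
\]
This reduces to $1/q_{s+1}=1/q_s+2$. With $\nu=1/q_0>2$ we obtain
\[
\frac{M(s+1)}{M(s)}=1-q_s=\frac{\nu-1+2s}{\nu+2s}.
\]
Thus the bounded variable $1-u^2$ has the moments of $\mathrm{Beta}(\frac{\nu-1}2,\frac12)$. \qed

\begin{lemma}\label{lem:spread}
Let $R\in\Cor_n$, $n\ge3$, satisfy row independence for $(1,\ldots,n)$ and $(n,1,\ldots,n-1)$. If $w_{n|(1,\ldots,n-1)}$ is spherical and not almost surely zero, then $R$ has an LKJ distribution.
\end{lemma}

\pf Lemma~\ref{lem:beta} applies to the variables $1,2,n$. As $r_{1n}$ is symmetric, it has law $\Pe_1(\nu)$. By (F3), $\nu>n-1$ and $w_{n|(1,\ldots,n-1)}\sim\Pe_{n-1}(\nu)$.

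We show by induction on $k=2,\ldots,n-1$ that $w_{k|P}\sim\Pe_{k-1}(\nu)$, where $P=(1,\ldots,k-1)$. By (F1), this proves the lemma. Let $A$ be the correlation matrix of the list $(P,n)$. The induction hypothesis, (F1), and (F2) show that $A$ has an LKJ distribution, so its support is all of $\Cor_k$.

By row independence for $(1,\ldots,n)$, and by (F2) applied to $w_{n|(P,k)}$, the four quantities
\[
R_{PP},\qquad w_{n|P},\qquad w_{k|P},\qquad \rho_{kn|P}
\]
are independent. The first two determine $A$. The last two determine $y=w_{k|(P,n)}$. Hence $y$ is independent of $A$. So is $w_{k|(n,P)}$, by the second ordering, and Lemma~\ref{lem:rot}(a) applies.

Fix $i<k$ and $|t|<\pi/2$, and let $A_t$ have $r_{in}=\sin t$ as its only nonzero correlation. In the frame $e_1,\ldots,e_k$ of $(P,n)$, the frame of $(n,P)$ is
\[
\sin t\,e_i+\cos t\,e_k,\quad e_1,\ldots,e_{i-1},\quad \cos t\,e_i-\sin t\,e_k,\quad e_{i+1},\ldots,e_{k-1}.
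\]
So $O(A_0)^{-1}O(A_t)$ rotates the $(e_i,e_k)$ plane through an angle of size $|t|$. These rotations generate $SO(k)$. Therefore $y$ is spherical, and $w_{k|(n,P)}$ has the same law as $y$.

The first coordinate of $w_{k|(n,P)}$ is $r_{kn}$. This is the inner product of $w_{n|(P,k)}\sim\Pe_k(\nu)$ with the independent unit vector $(w_{k|P},\sqrt{1-\|w_{k|P}\|^2})$, so it has law $\Pe_1(\nu)$. By (F3), $y\sim\Pe_k(\nu)$. By (F2), $w_{k|P}\sim\Pe_{k-1}(\nu)$. \qed

The last lemma separates the correlations from the marginal parameters.

\begin{lemma}\label{lem:margin}
If row independence holds for an ordering, then the $\phi_j$ are independent, and almost surely the conditional law of $R$ given $\phi$ satisfies row independence for that ordering. If it holds for an ordering that starts with $i$ and for one that starts with $j\ne i$, then $r_{ij}$ is independent of $\phi$.
\end{lemma}

\pf The pairs $(\phi_k,w_{k|P_k})$ are independent. So, given $\phi$, the vectors $w_{k|P_k}$ are independent, and the law of the $k$th depends only on $\phi_k$. If the ordering starts with $i$, then $r_{ij}$ is the first coordinate of $w_{j|P_j}$, and its conditional law is a function of $\phi_j$. The other ordering shows that this law is also a function of $\phi_i$. Since $\phi_i$ and $\phi_j$ are independent, it is almost surely constant. \qed

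We can now list all solutions, with no assumption on the law.

\begin{theorem}\label{thm:all}
Row independence holds for every ordering if and only if $\phi_1,\ldots,\phi_n,R$ are independent and, for some fixed partition of the variables, $R$ is block diagonal with independent blocks, each of which is
\begin{itemize}
\item[(i)] a constant matrix, or
\item[(ii)] a $2\times2$ correlation matrix with an arbitrary law, or
\item[(iii)] an LKJ matrix, with a parameter $\nu$ of its own.
\end{itemize}
\end{theorem}

\pf Each of the three types has independent rows in every ordering. The Cholesky factor of a block diagonal matrix, in any ordering, interleaves the factors of its blocks. This proves sufficiency. For necessity we first consider $R$ alone. Call a pair $\{i,j\}$ {\em random} if $r_{ij}$ is not almost surely constant.

Step I. Suppose that $\{i,j\}$ is random, and let $k$ be a third index. By Lemma~\ref{lem:rot}(a) and Equation~\ref{eq:two}, the laws of $w_{k|(i,j)}$ and $w_{k|(j,i)}$ are invariant under a rotation through an angle in $(0,\pi)$. Each vector therefore has mean zero and a scalar covariance matrix. They have the same length, and their first coordinates are $r_{ik}$ and $r_{jk}$. So either $r_{ik}=r_{jk}=0$ almost surely, or both $\{i,k\}$ and $\{j,k\}$ are random.

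It follows that the random pairs form disjoint cliques, each uncorrelated with all other variables. The variables in no random pair form a constant block. An ordering that takes the blocks one after another shows that they are independent. It remains to treat a clique with at least three members.

Step II. Consider three members, say $1,2,3$. We claim that for one of the three pairs, the support of $\arccos r_{ij}$ contains two angles whose difference is not a multiple of $\pi/2$. If not, each support has the form $\{c,c+\pi/2\}$. Then $w=w_{3|(1,2)}$ is invariant under a quarter turn. In particular $r_{13}$ is symmetric, which forces $r_{13}=\pm1/\sqrt2$. By the quarter turn, the second coordinate of $w$ is also $\pm1/\sqrt2$. This contradicts $\|w\|<1$.

Relabel so that the pair is $\{1,2\}$. By Lemma~\ref{lem:beta}, $r_{13}$ has infinite support. By Equation~\ref{eq:two}, the closed group of rotations that preserve the law of $w_{2|(1,3)}$ is then infinite, so it is $SO(2)$. Lemma~\ref{lem:spread}, with $2$ as the last variable, shows that the three variables have an LKJ distribution.

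Step III. Suppose that a list $P$ of at least three members of the clique has an LKJ distribution, and let $j$ be another member. By Lemma~\ref{lem:rot}(b), $w_{j|P}$ is spherical, and it is not almost surely zero. By Lemma~\ref{lem:spread}, $(P,j)$ has an LKJ distribution. By induction, so does the whole clique.

Step IV. By Lemma~\ref{lem:margin}, Steps I through III apply to almost every conditional law of $R$ given $\phi$. A law of the form they describe is determined by the laws of the individual $r_{ij}$. Indeed, these identify the cliques, the constant block, the blocks of size two, and the parameter $\nu=1/\E r_{ij}^2$ of each larger clique. By Lemma~\ref{lem:margin}, they do not depend on $\phi$. Hence $R$ is independent of $\phi$. \qed

\begin{theorem}\label{thm:three}
Let $n\ge3$ and let $R$ be nondegenerate. If row independence holds for the three orderings in~(\ref{eq:three}), then $\phi_1,\ldots,\phi_n,R$ are independent and $R$ has an LKJ distribution. For any two orderings there is a positive analytic density on $\Cor_n$, not LKJ, that satisfies row independence for both.
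\end{theorem}

\pf The first two orderings and Lemma~\ref{lem:rot}(b) show that $w_{n|(1,\ldots,n-1)}$ is spherical given $\phi_n$, and hence given $\phi$. The first and third orderings and Lemma~\ref{lem:margin} show that $r_{1n}$ is independent of $\phi$. By nondegeneracy it is not almost surely zero. So Lemma~\ref{lem:spread} applies to almost every conditional law of $R$ given $\phi$. Each is LKJ, and its parameter $\nu=1/\E r_{1n}^2$ does not depend on $\phi$.

Given two orderings, choose a pair $\{a,b\}$ that contains the first element of each. In both orderings, $r_{ab}$ is a function of a single row. Multiplying an LKJ density by $1+r_{ab}$ therefore gives a density with independent rows in both. It is not LKJ, because $\E r_{ab}>0$. \qed

One consequence is a converse to Bartlett's decomposition.

\begin{corollary}
Let $n\ge3$ and let $R$ be nondegenerate. If the entries of the Cholesky factor of $\Sigma$ are independent in each ordering in~(\ref{eq:three}), then $\Sigma$ is Wishart with a diagonal scale matrix.
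\end{corollary}

\pf By Theorem~\ref{thm:three}, the $\sigma_{jj}$ and $R\sim\LKJ(\nu)$ are independent. Given $j$, take one of the orderings that starts with some $a\ne j$. Then $\sigma_{jj}r_{aj}^2$ and $\sigma_{jj}(1-r_{aj}^2)$ are functions of different entries, so they are independent. Their sum is independent of their ratio. By the theorem of Lukacs (1955), nonconstant positive variables with these two properties are gamma with a common scale. The law of $r_{aj}^2$ fixes the shapes, so $\sigma_{jj}$ is a multiple of a $\chi^2_\nu$ variable. Independent variances of this form and an independent $\LKJ(\nu)$ correlation matrix give the stated Wishart law (Wang et al., 2018). \qed

\section{Independence of the Individual Arc Parameters}

In this section $n\ge3$. A {\em label} $e=(ij|K)$ is an unordered pair $\{i,j\}$ together with a set $K$ of other indices, and $\rho_e=\rho_{ij|K}$. In a complete listed DAG $m$, give the arc $i\to j$ the label $(ij|K)$, where $K$ consists of the parents of $j$ listed before $i$ (Kurowicka and Cooke, 2006). We write $e\in m$ for these labels and put
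\[
\Lambda_m=\mathrm{span}\{\log(1-\rho_e^2):e\in m\}.
\]
By Equations~\ref{eq:extend} and~\ref{eq:jac}, the map $R\mapsto(\rho_e)_{e\in m}$ is an analytic diffeomorphism of $\Cor_n$ onto an open cube. Both $\log|R|$ and the logarithm of the absolute Jacobian lie in $\Lambda_m$.

We say that {\em arc independence} holds for $m$ if the $\rho_e$, $e\in m$, are independent. By (F1) and (F2), an LKJ distribution has this property for every $m$. The following theorem finds the densities that have it for a prescribed collection.

\begin{theorem}\label{thm:arc}
Let $\mathcal M$ be a nonempty collection of complete listed DAGs. Let $H$ be the set of labels common to all of them, and let $\Lambda=\bigcap_{m\in\mathcal M}\Lambda_m$. Let $f$ be a density on $\Cor_n$. If $H$ is not empty, assume that $f>0$ almost everywhere. Then arc independence holds for every $m\in\mathcal M$ if and only if
\begin{equation}\label{eq:general}
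f(R)=e^{\lambda(R)}\cdot c\prod_{e\in H}h_e(\rho_e)\qquad\mbox{almost everywhere}
\end{equation}
for some $\lambda\in\Lambda$, a constant $c>0$, and positive measurable functions $h_e$. In particular, the LKJ densities are the only densities with arc independence throughout $\mathcal M$ if and only if $\dim\Lambda=1$.
\end{theorem}

The proof rests on the solution of a functional equation that involves all partial correlations at once. Call a function {\em logarithmic} if it equals $a\log(1-t^2)+b$ almost everywhere on $(-1,1)$.

\begin{lemma}\label{lem:fe}
Let $g_e$ be measurable real functions on $(-1,1)$, one for each label. If
\begin{equation}\label{eq:fe}
\sum_e g_e(\rho_e(R))=0
\end{equation}
for almost every $R\in\Cor_n$, then every $g_e$ is logarithmic.
\end{lemma}

\pf We use induction on the number of variables. With two variables there is one label, and the claim is trivial. For $n\ge3$, Lemma~\ref{lem:smooth} in the appendix lets us assume that the $g_e$ are smooth. Partial correlations are unaffected by rescaling, so Equation~\ref{eq:fe} then holds for every positive-definite matrix.

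Let $A$ be positive definite of order $n-1$, let $u\in\mathbb R^{n-1}$, and for small $\epsilon$ put
\[
\Sigma_\epsilon=\begin{pmatrix}A&\epsilon u\\ \epsilon u'&1\end{pmatrix},\qquad A_\epsilon=A-\epsilon^2uu'.
\]
Thus $A_\epsilon$ is the covariance matrix given variable $n$. Write $v_{i|K}$ for a conditional variance. There are three kinds of labels. If $e$ does not involve $n$, then $\rho_e(\Sigma_\epsilon)$ does not depend on $\epsilon$. If $e=(ij|K\cup\{n\})$, then $\rho_e(\Sigma_\epsilon)=\rho_{ij|K}(A_\epsilon)$. If $e=(in|K)$, then $\rho=\rho_e(\Sigma_\epsilon)$ is an odd function of $\epsilon$, and
\[
1-\rho^2=v_{i|K}(A_\epsilon)/v_{i|K}(A).
\]
In this last case, with $c_{iK}=g_e''(0)/2$,
\[
\tfrac12\{g_e(\rho)+g_e(-\rho)\}=g_e(0)-c_{iK}\log(1-\rho^2)+o(\epsilon^2).
\]
Average Equation~\ref{eq:fe} over $\pm\epsilon$ and subtract the equation at $\epsilon=0$. The result is $\Psi(A_\epsilon)-\Psi(A)=o(\epsilon^2)$, where
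\[
\Psi=\sum_{(ij|K)}g_{(ij|K\cup\{n\})}(\rho_{ij|K})-\sum_{i,K}c_{iK}\log v_{i|K}
\]
and the indices $i$, $j$, and those in $K$ are less than $n$. So the derivative of $\Psi$ in every direction $uu'$ vanishes. These directions span the symmetric matrices, and hence $\Psi$ is constant.

On correlation matrices, $\log v_{i|K}=\log(1-\|w_{i|K}\|^2)$ is a sum of terms $\log(1-\rho_e^2)$, by Equation~\ref{eq:extend}. The constancy of $\Psi$ is therefore an instance of Equation~\ref{eq:fe} with $n-1$ variables. By induction, every $g_{(ij|K\cup\{n\})}$ is logarithmic. Any index can play the role of $n$, so $g_{(ij|K)}$ is logarithmic whenever $K\ne\emptyset$.

Finally, let $r_{ij}=t$ be the only nonzero correlation. Equation~\ref{eq:fe} then says that $\sum_Kg_{(ij|K)}(t)$ is constant. So $g_{(ij|\emptyset)}$ is logarithmic as well. \qed

\noindent{\bf Proof of Theorem~\ref{thm:arc}:} In view of the Jacobian, arc independence for $m$ means that $f$ is almost everywhere a product of functions of the individual $\rho_e$, $e\in m$. Equation~\ref{eq:general} is therefore sufficient.

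Conversely, $f>0$ almost everywhere, either by assumption or by Lemma~\ref{lem:pos} in the appendix. So for each $m\in\mathcal M$ we can write $\log f=\sum_{e\in m}g^m_e(\rho_e)$. Apply Lemma~\ref{lem:fe} to the difference of two such representations. It shows that $g^m_e$ is logarithmic for $e\notin H$, and that $g^m_e-g^{m'}_e$ is logarithmic for $e\in H$. Fix $m_0\in\mathcal M$. Then
\[
\log f-\sum_{e\in H}g^{m_0}_e(\rho_e)
\]
agrees almost everywhere, for each $m$, with a constant plus a member of $\Lambda_m$. Members of $\Lambda_m$ are continuous and vanish at $R=I$, so the constant and the member are the same for all $m$. This gives Equation~\ref{eq:general}.

The space $\Lambda$ contains $\log|R|$, and it contains $\log(1-\rho_e^2)$ for each $e\in H$. If $\dim\Lambda=1$, then $H$ is empty and $f$ is LKJ. Otherwise choose $\lambda\in\Lambda$ not proportional to $\log|R|$. For large $s$, the function $e^{\lambda}|R|^s$ is bounded, and after normalization it is a solution that is not LKJ. \qed

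The criterion is especially simple when each node lists its parents from the nearest to the farthest. The resulting labels form the D-vine of the ordering: each pair is conditioned on the variables between its members. An {\em interval} of an ordering is a set of variables that occupy consecutive positions.

\begin{corollary}
Arc independence for the D-vines of a nonempty collection of orderings forces a density on $\Cor_n$ to be LKJ if and only if the orderings have no common interval $S$ with $2\le\#S\le n-1$.
\end{corollary}

\pf We have
\[
1-\rho_{ij|K}^2=\frac{|R_{K\cup\{i,j\}}|\,|R_K|}{|R_{K\cup\{i\}}|\,|R_{K\cup\{j\}}|},
\]
where $R_S=R_{SS}$ and $|R_\emptyset|=1$. Also, for an interval $S$, the determinant $|R_S|$ is the product of $1-\rho_e^2$ over the arcs inside $S$. So for a D-vine, $\Lambda_m$ is spanned by the functions $\log|R_S|$ for intervals $S$ with $\#S\ge2$.

The functions $\log|R_S|$, over all sets with $\#S\ge2$, are linearly independent. Indeed, the product of the correlations around a cycle through all of $S$ (read $r_{ij}^2$ when $S=\{i,j\}$) occurs in the Taylor series of $\log|R_T|$ at $I$ exactly when $T\supseteq S$. A maximal set with a nonzero coefficient in a linear relation would thus give a contradiction. Hence $\Lambda$ has a basis indexed by the common intervals of size at least two, and Theorem~\ref{thm:arc} applies. \qed

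For two orderings, the condition says that they differ by a {\em simple permutation}. There is none for $n=3$, and there is one for every $n\ge4$. For even $n$, take $(2,4,\ldots,n,1,3,\ldots,n-1)$. For odd $n$, take the example for $n-1$ and insert $n$ directly after $1$. The proportion of simple permutations tends to $e^{-2}$ (Albert, Atkinson, and Klazar, 2003). So two D-vines chosen uniformly at random characterize the LKJ densities with probability tending to $e^{-2}$.

\section{Discussion}

Independence of the node parameters in every ordering selects the inverse Wishart prior for $\Sigma$ when variables are regressed on their parents. It selects the LKJ prior with independent variances when the parents are first orthonormalized. Under the second choice, each variable can be given any marginal prior, and it keeps that prior in every DAG model. What remains fixed is the law of the correlations. By Theorem~\ref{thm:all}, a random correlation can have a nonzero prior mean only in an isolated block of size two.

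The freedom in the margins has a computational cost. The conditional density of $X_j$ given its parents involves the parameters of other nodes as well as $\theta_j$. The likelihood therefore does not factor over the $\theta_j$, and the product formula of Geiger and Heckerman (2002) for the marginal likelihood does not carry over.

Two questions remain open. We have not determined which other triples of orderings can replace those in~(\ref{eq:three}). We also do not know whether the density in Theorem~\ref{thm:arc} can be replaced by nondegeneracy, as it is in Section~3.

\section*{References}

\begin{description}
\item Albert, M.\,H., Atkinson, M.\,D., and Klazar, M. (2003). The enumeration of simple permutations. {\em J. Integer Seq.} 6, Article 03.4.4.
\item Andrews, B. and Kummerfeld, E. (2024). Better simulations for validating causal discovery with the DAG-adaptation of the onion method. arXiv:2405.13100.
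\item Barnard, J., McCulloch, R., and Meng, X.-L. (2000). Modeling covariance matrices in terms of standard deviations and correlations, with application to shrinkage. {\em Statist. Sinica} 10, 1281--1311.
\item Bedford, T. and Cooke, R.\,M. (2002). Vines: a new graphical model for dependent random variables. {\em Ann. Statist.} 30, 1031--1068.
\item Chickering, D.\,M. (1995). A transformational characterization of equivalent Bayesian network structures. {\em Proc. 11th Conf. on Uncertainty in Artificial Intelligence}, 87--98.
\item Darroch, J.\,N. and Ratcliff, D. (1971). A characterization of the Dirichlet distribution. {\em J. Amer. Statist. Assoc.} 66, 641--643.
\item Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. {\em Ann. Statist.} 25, 1344--1369.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Ann. Statist.} 30, 1412--1440. Corrected version, arXiv:2105.03248.
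\item Ghosh, S. and Henderson, S.\,G. (2003). Behavior of the NORTA method for correlated random vector generation as the dimension increases. {\em ACM Trans. Model. Comput. Simul.} 13, 276--294.
\item Hansen, P.\,R. (2026). Bartlett couplings of the onion and vine LKJ samplers. arXiv:2608.06116.
\item J\'arai, A. (1986). On regular solutions of functional equations. {\em Aequationes Math.} 30, 21--54.
\item Joe, H. (2006). Generating random correlation matrices based on partial correlations. {\em J. Multivariate Anal.} 97, 2177--2189.
\item Ko{\l}odziejek, B. (2017). The Matsumoto--Yor property and its converse on symmetric cones. {\em J. Theoret. Probab.} 30, 624--638.
\item Kurowicka, D. and Cooke, R.\,M. (2006). {\em Uncertainty Analysis with High Dimensional Dependence Modelling}. Wiley.
\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for the product of GIG and gamma laws. {\em Ann. Probab.} 28, 1371--1383.
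\item Lewandowski, D., Kurowicka, D., and Joe, H. (2009). Generating random correlation matrices based on vines and extended onion method. {\em J. Multivariate Anal.} 100, 1989--2001.
\item Lukacs, E. (1955). A characterization of the gamma distribution. {\em Ann. Math. Statist.} 26, 319--324.
\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto--Yor property and the structure of the Wishart distribution. {\em J. Multivariate Anal.} 97, 103--123.
\item Wang, Z., Wu, Y., and Chu, H. (2018). On equivalence of the LKJ distribution and the restricted Wishart distribution. arXiv:1809.04746.
\end{description}

\section*{Appendix}

Here we prove the smoothness and positivity used in Section~4. The smoothness argument follows the general method of J\'arai (1986). We give it in full because our equation holds only almost everywhere. Throughout, $n\ge3$.

Every label $e=(ij|K)$ belongs to a complete listed DAG, namely one whose ordering begins with $K,i,j$ and whose parents are listed in that order. We write the coordinates of a DAG containing $e$ as $(t,x)$, where $t=\rho_e$.

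\begin{lemma}\label{lem:trans}
If $e'\ne e$, then for every $t\in(-1,1)$ the analytic function $x\mapsto\rho_{e'}(t,x)$ is not constant. Consequently its gradient is nonzero almost everywhere, and preimages of null sets are null.
\end{lemma}

\pf Let $e'=(kl|K')$. Suppose first that $\{k,l\}\ne\{i,j\}$, and let all correlations other than $r_{ij}$ and $r_{kl}$ be zero. At $r_{ij}=t$, $r_{kl}=0$ we have $\rho_e=t$ and $\rho_{e'}=0$. For small $r_{kl}\ne0$, we can adjust $r_{ij}$ to keep $\rho_e=t$. Then $\rho_{e'}$ is $r_{kl}$ or $r_{kl}/\sqrt{1-r_{ij}^2}$, which is not zero.

If the pairs agree, choose an index $a$ in exactly one of $K,K'$. Let the only nonzero correlations be $r_{ij}$, $r_{ia}=\epsilon$, and $r_{ja}=\pm\epsilon$, with $\epsilon$ small. The two partial correlations are $r_{ij}$ and $(r_{ij}\mp\epsilon^2)/(1-\epsilon^2)$. When either is held at $t$, the other depends on the sign. \qed

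\begin{lemma}\label{lem:smooth}
Measurable real functions that satisfy Equation~\ref{eq:fe} almost everywhere agree almost everywhere with smooth functions.
\end{lemma}

\pf Fix $e$ and $t_0$. By Lemma~\ref{lem:trans} there is a compact box $T\times B$, with nonempty interior and with $t_0$ interior to $T$, on which each $\rho_{e'}$, $e'\ne e$, has a nowhere vanishing partial derivative in some coordinate of $x$. The images of Lebesgue measure on $B$ under $\rho_{e'}(t,\cdot)$, $t\in T$, then have uniformly bounded densities and lie in a fixed compact interval. By Lusin's theorem, $g_{e'}$ agrees with a continuous function off a set of arbitrarily small measure. It follows that
\[
t\longmapsto G_t=-\sum_{e'\ne e}g_{e'}(\rho_{e'}(t,\cdot))
\]
is continuous for convergence in measure on $B$. For almost every $t$, $G_t$ equals the constant $g_e(t)$ almost everywhere. Limits in measure of constants are constant, so every $G_t$ is constant, with a value that depends continuously on $t$. Thus $g_e$ has a continuous version near $t_0$, and hence on $(-1,1)$.

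With these versions the equation holds everywhere. Let $\psi$ be a smooth function with integral one, supported in the interior of $B$. Then $g_e(t)=\int G_t(x)\psi(x)\,dx$. In the term belonging to $e'$, replace the selected coordinate of $x$ by $y=\rho_{e'}(t,x)$. The term becomes $\int g_{e'}(y)\kappa(t,y)\,dy$, where $\kappa$ is smooth and compactly supported in $y$. So $g_e$ is smooth near $t_0$. \qed

\begin{lemma}\label{lem:pos}
If a density $f$ satisfies arc independence for every $m\in\mathcal M$, and no label is common to all members of $\mathcal M$, then $f>0$ almost everywhere.
\end{lemma}

\pf For each $m$, the set $\{f>0\}$ coincides up to a null set with a product $\prod_{e\in m}S^m_e$ in the coordinates of $m$, and each factor has positive measure. Fix $e\in m$, choose $m'\in\mathcal M$ with $e\notin m'$, and let $t\in(-1,1)$ be arbitrary.

By Lemma~\ref{lem:trans} and the Lebesgue density theorem, for almost every $x$ each set $S^{m'}_{e'}$ has Lebesgue density zero or one at $\rho_{e'}(t,x)$. Choose such an $x$ whose coordinates are also points of density one of the corresponding factors for $m$. In the coordinates of $m'$, the set $\{f>0\}$ has density zero or one at the point $(t,x)$. This property is preserved by diffeomorphisms. In the coordinates of $m$, it implies that $S^m_e$ has density zero or one at $t$.

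As $t$ was arbitrary, the indefinite integral of the indicator of $S^m_e$ is differentiable everywhere, with derivative in $\{0,1\}$. By Darboux's theorem the derivative is constant. Since $S^m_e$ has positive measure, it has full measure. This holds for every $e\in m$, so $f>0$ almost everywhere. \qed

\end{document}
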